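# Early Directional Convergence in Deep Neural Networks with Biases for Small Initializations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Haupt proved that, under gradient flow from a small initialization, the weights of a deep *homogeneous* network with locally Lipschitz gradients either become negligible or align with a Karush-Kuhn-Tucker (KKT) point of the neural correlation function. For feed-forward networks, homogeneity rules out all biases beyond the first layer. This paper extends their theorem to deep (Leaky) ReLU networks with a trainable bias in every layer. The weights align with a KKT point of a correlation problem in which the labels are centered and the biases beyond the first layer are unconstrained. For centered labels, generic inputs and random initialization, we show that with high probability this KKT point is positive and *all* its weight matrices have rank one. For initialization scale $\delta$, layer $l\ge2$ acts affinely on the data until the weights have norm of order $\delta^{1/l}$. Each of these exponents is sharp.

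## 1 Introduction

A neural network trained from a small initialization spends a long time on a plateau of the loss. Its weights stay small during this time, but their direction changes and then settles. This is called *early directional convergence*, and it determines the first features that the network learns.

For deep networks the phenomenon was established by Kumar and Haupt (2025a, Theorem 1). They consider networks that are $L$-homogeneous in their parameters, with $L>2$, and have locally Lipschitz gradients. If the initialization has norm $\delta$, then at a time of order $\delta^{2-L}$ the weights are either much smaller than $\delta$ or aligned with a non-negative KKT point of the *constrained Neural Correlation Function* (NCF). In their experiments this KKT point has rank-one weight matrices, and they ask why.

The standard multilayer perceptron has a bias in every layer and is not homogeneous. Near the origin it is not a small perturbation of the bias-free network either. At initialization, the signal entering layer $l$ has size $\delta^l$, whereas the bias added to it has size $\delta$. When the weights have norm $\rho$, the gradient with respect to this bias can be of order $\rho^{L-l}$, far above the order $\rho^{L-1}$ that drives the weights.

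We treat a class that contains both these networks and all networks allowed by Kumar and Haupt (2025a). Our results are as follows.

- **Theorem 1** proves early directional convergence in the presence of biases. The limit is a KKT point of an NCF whose norm constraint leaves out the biases beyond the first layer. If its value is positive, alignment with such points continues, apart from boundedly many transitions, until the norm of the weights reaches a constant independent of $\delta$.
- **Theorem 2** shows, for centered labels and non-zero initial biases, that layer $l\ge2$ stays affine on the data up to norm of order $\delta^{1/l}$. For random initialization it excludes vanishing weights and zero KKT points, except with probability exponentially small in the width. **Theorem 3** shows that every exponent $1/l$ is sharp and that the weights can turn to a new direction at that scale.
- **Theorem 4** and **Corollary 5** show that in this setting, for almost all inputs, every weight matrix of the early limit has rank one.

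## 2 Related Works

Early alignment was first studied for two-layer ReLU networks by Maennel et al. (2018), and quantitatively by Min et al. (2024) and Boursier and Flammarion (2024). Kumar and Haupt (2024) treat general two-homogeneous networks. Kumar and Haupt (2025b) follow homogeneous networks with locally Lipschitz gradients beyond the origin, assuming a non-degenerate second-order KKT point. Rawal and DeWeese (2026) study the first plateau for smooth activations that are linear to first order. A recent survey lists early alignment for ReLU networks with more than two layers as largely open (Chou et al., 2026, Section 4.4).

The closest work on deep ReLU networks is that of Bantzis et al. (2026), who study the linearized loss of networks without biases. They prove that the *optimal* escape direction is approximately rank one in its deep layers, and they give data for which it is not exactly rank one. Our rank statement is exact and concerns the KKT point that training actually reaches, but it relies on the biases. We know of no earlier theorem on early directional convergence for deep ReLU networks with biases.

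Several ideas used here come from earlier work. The weighted scaling symmetry of networks with biases is the quasi-homogeneity of Kunin et al. (2023). They study the late phase of training, as do Cai et al. (2025), and find that only some parameters enter the limiting norm. Rubruck et al. (2024) show that networks with biases first learn the best constant predictor. Rank-one alignment of linear networks is due to Ji and Telgarsky (2019). Bounding the length of the normalized trajectory by a Kurdyka-Łojasiewicz inequality follows Ji and Telgarsky (2020), and Lemma 8 is the usual talweg argument (Kurdyka, 1998; Bolte et al., 2010). The probability estimate in Theorem 2 uses a lazy-training argument (Chizat et al., 2019).

## 3 Problem Formulation

**Notation:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\partial$ for the Clarke subdifferential. Constants $C$ may change from line to line, and never depend on $\delta$ or on time. The symbol $o(\cdot)$ refers to $\delta\to0$. A KKT point is called positive (non-negative) if its objective value is positive (non-negative).

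**Problem setup:** The training data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n$. Let $\sigma(s)=\max(s,\alpha s)$ with $0\le\alpha<1$. For $K\ge1$, consider the network
$$h^1=\Phi(x;v),\qquad h^l=W_l\sigma(h^{l-1})+b_l\quad(2\le l\le K),\qquad \mathcal H(x;w)=h^K\in\mathbb R. \tag{1}$$
We call $u=(v,W_2,\dots,W_K)$ the *weights*, $b=(b_2,\dots,b_{K-1})$ the *hidden biases*, and $b_K$ the *output bias*, so that $w=(u,b,b_K)$. We write $h_i^l$ for the value of $h^l$ at $x_i$.

**Assumption 1.** The components of $\Phi(x;\cdot)$ are locally Lipschitz, definable in an o-minimal structure on the real field, and positively homogeneous of degree $L_1\ge1$. With $L_l=L_1+l-1$, we have $L:=L_K>2$.

There are two main examples.

- The **standard network** of depth $K=L\ge3$ has $\Phi(x;v)=W_1x+b_1$ and $v=(W_1,b_1)$. Here $L_l=l$.
- If $K=1$, then $\mathcal H=\Phi$ is an arbitrary homogeneous network, and all terms containing $b$ or $b_K$ are omitted. This case contains the setting of Kumar and Haupt (2025a).

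The training loss is $\sum_i\ell(\mathcal H(x_i;w),y_i)$, and $\ell'$ is the derivative of $\ell$ in its first argument.

**Assumption 2.** Each $\ell'(\cdot,y_i)$ is locally Lipschitz. If $K\ge2$, there are $b_*\in\mathbb R$ and $\kappa>0$ such that
$$(s-b_*)\sum_i\ell'(s,y_i)\ge\kappa(s-b_*)^2\qquad\text{whenever }|s-b_*|\le|b_*|+2.$$
If $K=1$, we put $b_*=0$ and $\kappa=1$.

For $K\geq2$, $b_*$ is the best constant predictor. The assumption holds for the square loss, and for the logistic loss when both classes occur. Put $z_i=-\ell'(b_*,y_i)$. For $K\ge2$ we have $\sum_iz_i=0$.

To define gradients, choose diagonal matrices $A_i^l$ with entries in $\partial\sigma(h_i^l)$, and a matrix $J_i$ whose rows are Clarke subgradients of the components of $\Phi(x_i;\cdot)$ at $v$. Back-propagation gives $e_i^K=1$, $e_i^l=A_i^lW_{l+1}^\top e_i^{l+1}$, and a vector $G_i$ with blocks
$$(G_i)_v=J_i^\top e_i^1,\qquad (G_i)_{W_l}=e_i^l\,\sigma(h_i^{l-1})^\top,\qquad (G_i)_{b_l}=e_i^l\quad(l<K). \tag{2}$$
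Let $\mathcal D_i(u,b)$ be the convex hull of all these vectors. Gradient flow is the differential inclusion
$$(\dot u,\dot b)\in\sum_ir_i\mathcal D_i(u,b),\qquad \dot b_K=\sum_ir_i,\qquad r_i=-\ell'(\mathcal H(x_i;w),y_i),\qquad w(0)=\delta w_0. \tag{3}$$
Solutions are absolutely continuous and maximal. They exist and continue as long as they are bounded. By Clarke's chain rule, every Clarke subgradient flow of the loss solves (3). The blocks of the unit vector $w_0$ are denoted $u_0,v_0,b_0$. Along a solution we write
$$\rho=\|u\|,\qquad\theta=u/\rho,\qquad R(t)=\delta+\int_0^t\|\dot u\|\ \ge\rho(t).$$

The NCF is $\mathcal N(u,b)=\sum_iz_i\mathcal H(x_i;w)$, which does not depend on $b_K$. The **constrained NCF** is
$$\max_{u,b}\ \mathcal N(u,b)\quad\text{subject to}\quad\|u\|=1. \tag{4}$$
Let $\mathcal D=\sum_iz_i\mathcal D_i$. A feasible point is a KKT point if some $g=(g_u,g_b)\in\mathcal D(u,b)$ has $g_b=0$ and $g_u$ parallel to $u$. Lemma 6 then gives $g_u=L\mathcal N(u,b)u$. By Lemma 8, problem (4) has finitely many KKT values. Let $m$ be the number of positive ones.

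## 4 Early Directional Convergence

### 4.1 Main Result

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $w_0$ be a unit vector with $v_0\ne0$. Take any sequence $\delta\to0$ and any corresponding solutions of (3). Along a subsequence the following holds.*

**(a)** *For every $\epsilon>0$ there are $T_\epsilon,B_\epsilon>0$ such that, for all small $\delta$ and $\overline T_\epsilon=T_\epsilon/\delta^{L-2}$,*
$$\|(u(t),b(t))\|\le B_\epsilon\delta\ \text{ on }[0,\overline T_\epsilon],\qquad |b_K(\overline T_\epsilon)-b_*|\le B_\epsilon\delta^2 .$$
*Moreover, one of two alternatives holds, the same one for all $\epsilon$. In the first,*
$$\|u(\overline T_\epsilon)\|\ge\eta\delta\quad\text{and}\quad\|\theta(\overline T_\epsilon)-u_*\|\le\epsilon,$$
*where $\eta>0$ and the non-negative KKT point $(u_*,\beta_*)$ of (4) do not depend on $\epsilon$ or $\delta$. In the second, $\|u(\overline T_\epsilon)\|\le\epsilon\delta$.*

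**(b)** *Suppose that the first alternative holds with a positive KKT point. There are $\rho_*,C>0$ such that, for all small $\delta$, the norm $\|u\|$ first reaches $\rho_*$ at a time $t_{\rm esc}\le C/\delta^{L-2}$. On $[0,t_{\rm esc}]$ we have $R\le C\|u\|$, and the curve $\theta$ has length at most $C$.*

*For every $\epsilon>0$ there is $B'_\epsilon$ such that, for all small $\delta$, the interval $[0,t_{\rm esc}]$ contains at most $m$ disjoint intervals, called phases, with the following properties.*

- *Throughout each phase, $\theta$ is within $\epsilon$ of the weights of a single positive KKT point of (4). The values of these points increase from phase to phase.*
- *On each of the at most $m+1$ remaining intervals, $\|u\|$ varies by a factor of at most $B'_\epsilon$.*

The theorem allows uncentered labels and biases initialized at zero. In part (b) the norm grows by a factor of order $1/\delta$, and all but a bounded factor of this growth takes place while the weights are aligned.

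More can be said when the initial biases are non-zero. Call a neuron *one-signed* if its pre-activations are positive on all samples, or negative on all samples. For $l\ge2$, call $(u,b)$ *$l$-frozen* if every neuron in layers $l,\dots,K-1$ is one-signed, with the sign of its initial bias. Let $D_l$ be the diagonal matrix of the slopes of $\sigma$ at the initial biases of layer $l$. Since $\sum_iz_i=0$, at every 2-frozen point the NCF equals the $L$-homogeneous function
$$\mathcal N_0(u)=W_KD_{K-1}W_{K-1}\cdots D_2W_2\sum_iz_i\sigma(\Phi(x_i;v)).$$
For the same reason, (2) gives $\mathcal D(u,b)=\mathcal D_0(u)\times\{0\}$ there, where $\mathcal D_0$ is obtained by back-propagation in $\mathcal N_0$. If $K\le2$, every point is 2-frozen and $\mathcal N_0=\mathcal N$.

**Theorem 2.** *In the setting of Theorem 1, suppose that $b_*=0$ and that no entry of $b_0$ vanishes.*

**(a)** *There is $\eta_0>0$ such that, for small $\delta$ and $2\le l<K$, the parameters are $l$-frozen as long as $R(t)\le\eta_0\delta^{1/L_l}$. The point $(u_*,\beta_*)$ can be taken 2-frozen. In Theorem 1(b), there is $\eta_1>0$ such that the KKT point of any phase starting with $\|u\|\le\eta_1\delta^{1/L_l}$ can be taken $l$-frozen.*

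**(b)** *Along the subsequence, $u(t/\delta^{L-2})/\delta$ converges to a solution of*
$$\dot{\bar u}\in\mathcal D_0(\bar u),\qquad\bar u(0)=u_0. \tag{5}$$
*If (5) has a unique solution, Theorem 1 holds for all small $\delta$, without passing to a subsequence.*

**(c)** *Consider the standard network with all hidden widths equal to $k$, distinct inputs and $z\ne0$. Let $w_0$ be uniform on the unit sphere. With probability at least $1-Ce^{-k/C}$, the first alternative of Theorem 1(a) holds with a positive KKT point, whatever the sequence of solutions. Here $C$ does not depend on $k$.*

The condition $b_*=0$ means centered labels for the square loss and balanced classes for the logistic loss. For other labels, shifting the loss shows that it suffices to add $b_*$ to the initial output bias.

If $K=1$ and the gradient is locally Lipschitz, then (5) has a unique solution. Theorems 1(a) and 2(b) then give Theorem 1 of Kumar and Haupt (2025a), up to renaming constants.

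#### 4.1.1 Proof Sketch of Theorem 1

The natural scale of $b_l$ is $\rho^{L_l}$, so we use the normalized biases $b_l/\rho^{L_l}$. Three difficulties arise that are absent for homogeneous networks.

First, the normalized biases are unbounded as $\delta\to0$. We observe that shifting a one-signed neuron changes its activation by the same amount on every sample, and the next bias can absorb this change. This reduces (4) to a compact problem (Lemma 7).

Second, the biases have much larger gradients than the weights, so integrating their speed over the plateau gives no useful bound. If a neuron is not one-signed, its bias is already as small as its input. If it is one-signed, the velocity of its bias is an exact linear function of the velocity of the next biases, and we can integrate by parts. Together these facts give $\|b_l\|\le C(\delta+R^{L_l})$ (Lemma 9).

Third, the output has a part that is constant in $x$ and much larger than $\rho^L$. The output bias cancels this part only with a lag $\mu$. We show that $(\mathcal N-\mu^2)/\rho^L$ increases, up to a small error, at a rate that controls both the lag and the KKT residual of (4) (Lemma 11). Part (a) follows by compactness, and part (b) by a Kurdyka-Łojasiewicz inequality.

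#### 4.1.2 A Closer Look at the Weights

Consider the standard ReLU network of depth $L\ge3$ and width one, with loss $\frac12(\hat y-y)^2$ and data
$$(x_1,x_2,x_3)=(-2,1,2),\qquad(y_1,y_2,y_3)=(-4,5,-1).$$
Fix $2\le l\le L-1$. Define a unit vector $u^\circ$ by $(W_1,b_1)=(3,4)/(5\sqrt L)$, $W_l=W_{l+1}=-1/\sqrt L$, and $W_j=1/\sqrt L$ for all other $j\ge2$. Near $u^\circ$ we have $\mathcal N_0=(3W_1+4b_1)W_2\cdots W_L$. Thus $u^\circ$ is a strict local maximizer of $\mathcal N_0$ on the sphere, with value $5L^{-L/2}$. Training nevertheless leaves it while the weights are still small.

**Theorem 3.** *There is $\epsilon_0>0$ such that, for each $\epsilon\in(0,\epsilon_0)$, the following holds for every $w_0$ in a non-empty open subset of the sphere, some $C$, and all small $\delta$.*

1. *$\|\theta-u^\circ\|\le\epsilon$ until $\|u\|$ reaches $\delta^{1/l}/C$.*
2. *Before $\|u\|$ reaches $C\delta^{1/l}$, the neuron in layer $l$ ceases to be one-signed and $\|\theta-u^\circ\|$ reaches $\epsilon_0$.*

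At this scale, layer $l$ starts to clip the third sample, whose label is negative. This raises the correlation, and $u^\circ$ is no longer stationary. Hence the exponents in Theorem 2(a) are optimal, and Theorem 1(b) must allow more than one phase even for open sets of initializations.

## 5 KKT Points of Constrained NCF

We next describe the KKT points selected in Theorem 2(a).

**Theorem 4.** *Let $2\le l<K$. At every positive $l$-frozen KKT point of (4), the matrices $W_l,\dots,W_{K-1}$ have rank one. For the standard network and fixed $z$, if $(x_1,\dots,x_n)$ lies outside a set of Lebesgue measure zero, then $W_1$ also has rank one at every positive 2-frozen KKT point.*

Combining Theorems 1, 2 and 4 gives the following statement.

**Corollary 5.** *Consider the standard network of depth $L\ge3$ and hidden width $k$, under Assumption 2 with $b_*=0$ and $z\ne0$. For almost all inputs, with probability at least $1-Ce^{-k/C}$ over a uniformly random $w_0$, Theorem 1(a) holds in its first alternative, with a positive KKT point at which all of $W_1,\dots,W_{L-1}$ have rank one.*

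*The same is true of the KKT point of every phase starting with $\|u\|\le\eta_1\sqrt\delta$. For a phase starting with $\|u\|\le\eta_1\delta^{1/l}$, where $2\le l<L$, the matrices $W_l,\dots,W_{L-1}$ have rank one.*

### 5.1 Proof Overview

In frozen layers, the back-propagated vector $e_i^l$ does not depend on the sample. The gradient with respect to $W_l$ therefore has rank one, and at a positive KKT point so does $W_l$. For the first layer, the KKT conditions force all non-zero neurons to be critical points of a single-neuron problem, with the same absolute value. Differentiating this value with respect to the inputs shows that, for generic inputs, such neurons have parallel weights.

## 6 Conclusion and Future Directions

We have extended early directional convergence to deep (Leaky) ReLU networks with biases. For centered labels, generic inputs and random initialization, the limit is positive and of rank one with high probability.

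Several questions remain. We pass to a subsequence unless the limiting flow is known to be unique, and we do not follow trajectories beyond a zero KKT point. Theorem 2 needs $b_*=0$, because fitting a non-zero mean can push biases of the last hidden layer to the kink of $\sigma$. The rank-one result uses non-zero biases, so it does not explain the bias-free experiments of Kumar and Haupt (2025a). Finally, we have not determined how small $\delta$ must be in terms of the width.

## References

- J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.
- I. Bantzis, J. B. Simon, and A. Jacot. Saddle-to-saddle dynamics in deep ReLU networks: Low-rank bias in the first saddle escape. *ICLR*, 2026. arXiv:2505.21722.
- J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.*, 2010.
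- J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 2021.
- E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.
- Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, and P. L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. *ICML*, 2025.
- L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- H.-H. Chou, J. Maly, and H. Rauhut. Compressive sensing: Introduction and relations to deep learning. arXiv:2608.24211, 2026.
- D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
- Z. Ji and M. Telgarsky. Gradient descent aligns the layers of deep linear networks. *ICLR*, 2019.
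- Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
- A. Kumar and J. Haupt. Directional convergence near small initializations and saddles in two-homogeneous neural networks. *TMLR*, 2024.
- A. Kumar and J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. *TMLR*, 2025a. arXiv:2403.08121.
- A. Kumar and J. Haupt. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. *JMLR*, 2025b. arXiv:2502.15952.
- D. Kunin, A. Yamamura, C. Ma, and S. Ganguli. The asymmetric maximum margin bias of quasi-homogeneous neural networks. *ICLR*, 2023.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
- H. Maennel, O. Bousquet, and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
- H. Min, E. Mallada, and R. Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. *ICLR*, 2024.
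- D. Rawal and M. R. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288, 2026.
- J. Rubruck, J. P. Bauer, A. Saxe, and C. Summerfield. Early learning of the optimal constant solution in neural networks and humans. arXiv preprint, 2024.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

## Appendix A. Key lemmata

The maps $\mathcal D_i$ and $\mathcal D$ are definable and locally bounded, with closed graphs and convex values. We use three standard facts (van den Dries, 1998). Definable families of non-empty sets have definable selections. Definable maps on open sets are $C^1$ on a dense open subset. Definable functions of one variable are $C^1$ and monotone on finitely many pieces.

### A.1 Chain rule and Euler's identity

**Lemma 6.**

(i) *Along an absolutely continuous curve of parameters, for almost every $t$, we have $\frac d{dt}\mathcal H(x_i;w)=\dot b_K+\langle G_i,(\dot u,\dot b)\rangle$ for all $G_i\in\mathcal D_i$.*

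(ii) *For $s>0$, the scaling $(u,b)\mapsto(su,(s^{L_l}b_l)_l)$ multiplies $\mathcal N$ by $s^L$. It acts on $\mathcal D$ by $g\mapsto(s^{L-1}g_u,(s^{L-L_l}g_{b_l})_l)$.*

(iii) *Every $g\in\mathcal D(u,b)$ satisfies $\langle g_u,u\rangle+\sum_lL_l\langle g_{b_l},b_l\rangle=L\mathcal N(u,b)$.*

*Proof.* If $f$ is locally Lipschitz and definable and $x(t)$ is absolutely continuous, then for almost every $t$ we have $\frac d{dt}f(x)=\langle p,\dot x\rangle$ for all $p\in\partial f(x)$ (Davis et al., 2020, Theorem 5.8). Apply this to $\sigma$ and to the components of $\Phi$, and use the product rule, as in Bolte and Pauwels (2021). This gives (i) for the vectors (2), and hence for their convex hull.

The scaling in (ii) multiplies $h_i^l$ by $s^{L_l}$ for $l<K$, so it preserves all signs. It multiplies $J_i$ by $s^{L_1-1}$. Thus (ii) follows from (2). For (iii), apply (i) to the scaling curve at one value of $s$ where it is valid, and scale back by (ii). ∎

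### A.2 Shifting the biases

The function $\sigma$ is 1-Lipschitz, and biases cancel in differences. Therefore, for all values of the biases,
$$\|h_i^l-h_j^l\|\le C\rho^{L_l}\quad(1\le l\le K),\qquad|\mathcal N(u,b)|\le C\rho^L. \tag{6}$$
For $K\ge2$ the second bound uses $\sum_iz_i=0$.

**Lemma 7.** *There is $C_0$ with the following property. For each $(u,b)$ with $0<\rho\le1$ there is $\tilde b$ such that $\|\tilde b_l\|\le C_0\rho^{L_l}$ and $\mathcal N(u,\tilde b)=\mathcal N(u,b)$. All pre-activations in layers $l<K$ have the same signs at both points. At $(u,\tilde b)$, those of the one-signed neurons in a layer $2\le l<K$ have absolute value at least $\rho^{L_l}$.*

*For every $g\in\mathcal D(u,b)$ there is $\tilde g\in\mathcal D(u,\tilde b)$ with $\tilde g_b=g_b$, and*
$$\|\tilde g_u-g_u\|\le C(\rho+\|b\|)\|g_b\|,\qquad|\langle g_u,u\rangle-L\mathcal N|\le C\rho(\rho+\|b\|)\|g_b\|. \tag{7}$$

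*Proof.* Put $\tilde h_i^1=h_i^1$. For $2\le l<K$, define $\tilde h_i^l$ by adding to each neuron a shift that does not depend on $i$. A neuron positive on all samples is shifted so that its smallest pre-activation is $\rho^{L_l}$. A neuron negative on all samples is shifted so that its largest pre-activation is $-\rho^{L_l}$. Other neurons are not shifted. Signs are preserved, and (6) gives $\|\tilde h_i^l\|\le C\rho^{L_l}$.

Since $\sigma$ is linear on each half-line, $s_l=\sigma(\tilde h_i^l)-\sigma(h_i^l)$ does not depend on $i$. Hence $\tilde b_l=\tilde h_i^l-W_l\sigma(\tilde h_i^{l-1})$ does not depend on $i$ either. These biases produce the pre-activations $\tilde h_i^l$ and have norms $O(\rho^{L_l})$. All outputs change by the same amount, so $\mathcal N$ is unchanged.

The same matrices $A_i^l,J_i$ are admissible at both points. Using the same convex combinations gives $\tilde g_b=g_b$, $\tilde g_v=g_v$, and
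$$\tilde g_{W_l}-g_{W_l}=g_{b_l}s_{l-1}^\top\quad(l<K),\qquad\tilde g_{W_K}-g_{W_K}=\sum_iz_is_{K-1}^\top=0 .$$
As $\|s_l\|\le C(\rho+\|b\|)$, the first bound in (7) follows. The second follows from the first, Lemma 6(iii) at $(u,\tilde b)$, and $L_l\ge2$ for $l\ge2$. ∎

From now on put $\beta_l=\tilde b_l/\rho^{L_l}$. Then $(\theta,\beta)$ lies in the compact set
$$\mathcal C=\{(\theta,\beta):\|\theta\|=1,\ \|\beta_l\|\le C_0\text{ for all }l\},$$
and $\mathcal N(\theta,\beta)=\mathcal N(u,b)/\rho^L$. Let $c_{\max}=\max_{\mathcal C}|\mathcal N|$.

Let $\mathcal C_l\subset\mathcal C$ consist of the $l$-frozen points whose pre-activations in layers $l,\dots,K-1$ have absolute value at least one. This set is closed. If $(u,b)$ is $l$-frozen, then $(\theta,\beta)\in\mathcal C_l$.

### A.3 Kurdyka-Łojasiewicz inequality

On $\mathcal C$, define the KKT residual
$$\Gamma(\theta,\beta)=\min_{g\in\mathcal D(\theta,\beta)}\big\|(g_u-L\mathcal N(\theta,\beta)\theta,\ g_b)\big\|.$$
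It is lower semicontinuous and vanishes exactly at the KKT points. On the compact set of those $c$ for which the constraints below are feasible, define
$$\lambda(c)=\min\big\{\Gamma(\theta,\beta)+|s|:\ (\theta,\beta)\in\mathcal C,\ s^2\le1+c_{\max},\ \mathcal N(\theta,\beta)+s|s|=c\big\}.$$

**Lemma 8.** *The function $\lambda$ is lower semicontinuous, and $\int dc/\lambda(c)<\infty$. Its zeros are the KKT values of (4), and there are finitely many of them.*

*Proof.* Lower semicontinuity follows from compactness. Choose minimizers $(\theta,\beta,s,g)(c)$ definably. Differentiate $\mathcal N+s|s|=c$, using Lemma 6(i) and $\langle\theta,\theta'\rangle=0$. For almost every $c$,
$$1=\langle g_u-L\mathcal N\theta,\theta'\rangle+\langle g_b,\beta'\rangle+2|s|s'\le2\lambda(c)\,\|(\theta',\beta',s')\|.$$
The coordinates of $(\theta,\beta,s)$ are bounded and piecewise monotone, so $1/\lambda$ is integrable. The zero set of $\lambda$ is definable and has measure zero, so it is finite. It consists of the values of the KKT points in $\mathcal C$. By Lemma 7 with $g_b=0$, every KKT value is attained in $\mathcal C$. ∎

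## Appendix B. Proofs omitted from Section 4

Put $t_0=\log^2(1/\delta)$. For $K\ge2$, put $\xi=b_K-b_*$ and $\mu=\mathcal H(x_1;w)-b_*$. For $K=1$, put $\xi=\mu=0$. Differential relations are understood almost everywhere.

### B.1 Bounds on the biases

**Lemma 9.** *There are $R_0\in(0,1)$ and $C$ such that the following holds for small $\delta$, as long as $R(t)\le R_0$.*

(i) *$\|b\|\le CR$, $\|h_i^l\|\le CR$ for $l<K$, and $|\xi|\le(|b_*|+\delta)e^{-\kappa t}+CR^2$.*

(ii) *$R(t_0)\le C\delta$, and $v=\delta v_0+o(\delta)$ on $[0,t_0]$. If $b_*=0$, then also $u=\delta u_0+o(\delta)$ there.*

(iii) *The hidden biases $b_l$ and the pre-activations $h_i^l$, $l<K$, have norm at most $C(\delta+R^{L_l})$. For $t\ge t_0$ we have $|\xi|\le CR(\delta+R^{L-1})$. If $b_*=0$, then $|b_K|\le C(\delta+R^L)$ for all $t$.*

*Proof.* For $K=1$, everything follows from $\|\dot u\|\le CR^{L-1}$. Let $K\ge2$. We first work on the initial interval on which, in addition, $\|b\|\le1$ and $|\xi|\le|b_*|+1$. The residuals $r_i$ are bounded there.

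Fix $s\le t$ in this interval and write $R=R(t)$. Let $P_l$, $B_l$ and $B_K$ be the maxima over $[s,t]$ of $\max_i\|h_i^l\|$, $\|b_l\|$ and $|\xi|$, respectively. Then
$$P_1\le CR^{L_1},\qquad P_l\le RP_{l-1}+B_l\quad(2\le l<K). \tag{8}$$
We have $\dot\xi=-\sum_i\ell'(b_*+\xi,y_i)+O(RP_{K-1})$. Assumption 2 gives
$$|\xi(t')|\le e^{-\kappa(t'-s)}|\xi(s)|+CRP_{K-1}\qquad(s\le t'\le t). \tag{9}$$

Consider neuron $j$ of a layer $2\le l<K$. At a time when it is not one-signed, (6) gives $|b_{l,j}|\le CR^{L_l}+RP_{l-1}$. On an interval on which it is one-signed, (2) and (3) give
$$\dot b_{l,j}=a\,(W_{l+1}^\top\dot b_{l+1})_j,\qquad\text{with a constant }a\in\{\alpha,1\}. \tag{10}$$
Both the norm and the total variation of $W_{l+1}$ are at most $R$. Integration by parts shows that $b_{l,j}$ changes by at most $3RB_{l+1}$ on such an interval. When $l+1=K$, we use $\dot b_K=\dot\xi$ in this step. Going back to the last time at which the neuron was not one-signed, or to $s$ if there is no such time, we obtain
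$$B_l\le C\big(\|b(s)\|+R^{L_l}+RP_{l-1}+RB_{l+1}\big). \tag{11}$$

Put $E_l=\|b(s)\|+R|\xi(s)|+R^{L_l}$, so that $RE_{l-1}\le E_l\le E_{l-1}$. Let $Q=\max_{2\le l<K}B_l/E_l$, with $Q=0$ if $K=2$. By (8), $P_l\le C(1+Q)E_l$. Together with (9), this gives $RB_{l+1}\le C(1+RQ)E_l$ for $2\le l<K$. Induction on $l$ in (8) and (11) now gives $B_l,P_l\le C(1+RQ)E_l$. Thus $Q\le C(1+RQ)$. If $R_0$ is small, then
$$B_l,P_l\le CE_l\qquad(l<K). \tag{12}$$

For $s=0$ we have $E_l\le CR$, so (9) and (12) give (i). For small $R_0$ and $\delta$, (i) shows that the two additional restrictions never become active.

For (ii), formula (2) gives $\|\dot v\|\le CR^{L-1}$ and $\|\dot W_l\|\le CR^2$ for $2\le l<K$. By (6),
$$\dot W_K=\dot\xi\,\sigma(h_1^{K-1})^\top+O(R^{L-1}),\qquad|\dot\xi|\le C(|\xi|+R^2).$$
Hence
$$\frac d{dt}\log R\le C\big((|b_*|+\delta)e^{-\kappa t}+R+R^{L-2}\big).$$
While $R\le\sqrt\delta$ and $t\le t_0$, the integral of the right side is at most $C|b_*|+o(1)$. So $R$ does not reach $\sqrt\delta$, and $R(t_0)\le C\delta$. If $b_*=0$, then $R(t_0)=\delta+o(\delta)$. Since also $t_0\delta^{L-1}=o(\delta)$, (ii) follows.

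For $t\le t_0$, (iii) follows from (i) and (ii). These also give $\|b(t_0)\|\le C\delta$ and $|\xi(t_0)|\le C\delta^2$. For $t\ge t_0$, apply (9) and (12) with $s=t_0$. ∎

### B.2 The normalized dynamics

Choose measurable $G_i(t)\in\mathcal D_i$ realizing (3). Put $g=\sum_iz_iG_i$ and $\zeta=(\dot u,\dot b)-g$.

**Lemma 10.** *After decreasing $R_0$, the following bounds hold while $R\le R_0$:*
$$\|g\|\le CR,\qquad\|\zeta\|\le CR(|\mu|+R^L),\qquad\frac d{dt}\mu^2\le-\kappa\mu^2+C(R^{2L}+R^2\|g\|^2). \tag{13}$$
*For each $B$ there is $C_B$ such that, for small $\delta$, we have $\mu^2\le C_B\delta^{L+1}$ whenever $t\ge t_0$ and $R(t)\le B\delta$.*

*Proof.* By (2) and Lemma 9(i), $\|G_i\|\le CR$. By (6), $|r_i-z_i|\le C(|\mu|+R^L)$. This proves the first two bounds. The third is trivial for $K=1$. For $K\ge2$,
$$\dot\mu=\sum_ir_i+\langle G_1,g+\zeta\rangle=-\sum_i\ell'(b_*+\mu,y_i)+O(R^L+R\|g\|+R^2|\mu|).$$
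Multiply by $2\mu$, and use Assumption 2 and Young's inequality.

Next, $\dot{\mathcal N}=\langle g,g+\zeta\rangle\ge\frac12\|g\|^2-\frac12\|\zeta\|^2$. Let $Z=\mu^2-\delta\mathcal N$. While $R\le B\delta$, (6) and (13) give, for small $\delta$,
$$\dot Z\le-\tfrac\kappa2\mu^2+C_B\delta^{2L}\le-\tfrac\kappa2Z+C_B\delta^{L+1}.$$
Since $Z(0)\le C$ and $e^{-\kappa t_0/2}=o(\delta^{L+1})$, the last claim follows. ∎

Define a new time $\tau$ by $d\tau=\rho^{L-2}dt$ and $\tau(t_0)=0$. From now on a prime on a function denotes $d/d\tau$. Put
$$c=\frac{\mathcal N}{\rho^L},\qquad p=g_u-\frac{L\mathcal N}{\rho^2}u,\qquad\gamma=\frac{\|(p,g_b)\|}{\rho^{L-1}},\qquad\nu=\frac{\mu}{\rho^{L-1}},\qquad Y=\frac{\mu^2}{\rho^L}=\rho^{L-2}\nu^2 .$$

**Lemma 11.** *Let $a_0=\min(1,\kappa)/4$. For each $M$ there are $\rho_M,C_M>0$ such that, whenever $t\ge t_0$, $R\le M\rho$ and $\rho\le\rho_M$,*
$$(c-Y)'\ge a_0(\gamma^2+\nu^2)-C_M\rho^2,\qquad Y'\le C_M\rho^2(1+\gamma^2), \tag{14}$$
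$$\|\theta'\|\le\gamma+C_M\rho(|\nu|+\rho),\qquad|(\log\rho)'-Lc|\le C_M\rho(\gamma+|\nu|+\rho), \tag{15}$$
$$\Gamma(\theta,\beta)\le2\gamma. \tag{16}$$

*Proof.* Take $M\rho_M\le R_0$. Since $\|b\|\le C_M\rho$, (7) and (13) give
$$|\langle p,u\rangle|\le C_M\rho^{L+1}\gamma,\qquad\|\zeta\|\le C_M\rho^L(|\nu|+\rho). \tag{17}$$
We have $\dot u=p+L\mathcal Nu/\rho^2+\zeta_u$. Its tangential and radial components give (15). Also,
$$\rho^L\dot c=\langle p,\dot u\rangle+\langle g_b,\dot b\rangle=\|(p,g_b)\|^2+\frac{L\mathcal N}{\rho^2}\langle p,u\rangle+\langle(p,g_b),\zeta\rangle .$$
Divide by $\rho^{2L-2}$ and use (17) and Young's inequality to get
$$c'\ge\tfrac12\gamma^2-C_M\rho^2(1+\nu^2).$$

Since $\|g\|\le\rho^{L-1}(\gamma+Lc_{\max})$, (13) gives
$$Y'\le-\kappa\nu^2+C_M\rho^2(1+\gamma^2)+L\nu^2\rho^{L-2}|(\log\rho)'|.$$
By (13), $\rho^{L-1}\gamma\le C_M\rho$. By Lemma 9(iii), $|\mu|\le C_M\rho^2$. So (15) yields $\rho^{L-2}|(\log\rho)'|\le C_M(\rho^{L-2}+\rho)$. For small $\rho_M$ it follows that
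$$Y'\le-\tfrac\kappa2\nu^2+C_M\rho^2(1+\gamma^2).$$
Subtracting this from the bound on $c'$, and decreasing $\rho_M$ again, proves (14).

Finally, rescale the vector $\tilde g$ of Lemma 7 by Lemma 6(ii). The result lies in $\mathcal D(\theta,\beta)$ and has blocks $\rho^{1-L}\tilde g_u$ and $\rho^{L_l-L}g_{b_l}$. By (7), $\Gamma(\theta,\beta)\le(1+C_M\rho)\gamma$, which proves (16). ∎

### B.3 Proof of Theorem 1

**Part (a).** By Lemmas 9 and 10, on $[0,t_0]$ we have $\delta/C\le\rho\le R\le C\delta$, and $Y\le C\delta$ at $\tau=0$.

Fix $T$, and consider the maximal initial part of $0\le\tau\le T$ on which $R\le M\rho$ and $\rho\le M\delta$. Integrating (14) and (15) over this part gives
$$a_0\int(\gamma^2+\nu^2)\,d\tau\le2c_{\max}+o(1),\qquad\int\|\theta'\|^2d\tau\le C,\qquad\int|(\log\rho)'-Lc|\,d\tau=o(1). \tag{18}$$
Here $C$ does not depend on $M$ or $T$, once $\delta$ is small in terms of them. Since $R'\le\rho(\|\theta'\|+|(\log\rho)'|)$, we obtain
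$$\delta/C_T\le\rho\le R\le C_T\delta, \tag{19}$$
with $C_T$ independent of $M$. Choosing $M>\max(C_T,C_T^2)$ shows that (18) and (19) hold on all of $[0,T]$. By Lemma 10, $Y=O(\delta)$ there. By (14), $c$ is therefore non-decreasing on $[0,T]$ up to an error $O(\delta)$.

Apply the theorems of Arzelà-Ascoli and Helly, with a diagonal argument in $T$. Along a subsequence, $\rho/\delta\to\bar\rho>0$ and $\theta\to\bar\theta$ locally uniformly on $[0,\infty)$, and $c\to\bar c$ pointwise. The function $\bar c$ is non-decreasing, with a limit $c_*$ at infinity, and $(\log\bar\rho)'=L\bar c$.

Since $\delta^{L-2}t_0\to0$, the rescaled time $\delta^{L-2}t(\tau)$ converges locally uniformly to the strictly increasing function $\bar t(\tau)=\int_0^\tau\bar\rho^{\,2-L}$. Thus
$$u\big(\bar t(\tau)/\delta^{L-2}\big)/\delta\longrightarrow\bar\rho(\tau)\bar\theta(\tau)\qquad(\tau>0). \tag{20}$$

If $\inf\bar\rho=0$, take $T_\epsilon=\bar t(\tau)$ for some $\tau>0$ with $\bar\rho(\tau)<\epsilon$. This gives the second alternative.

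Otherwise put $\eta=\frac12\inf\bar\rho>0$. The equation for $\log\bar\rho$ forces $c_*\ge0$. By (18), for every integer $j\ge1$ and all small $\delta$, some time in $[j,2j]$ has $\gamma^2\le C/j$. Pass to a further diagonal subsequence. These times then converge to some $\tau_j$, and the corresponding points $(\theta,\beta)$ converge to a point $(\bar\theta(\tau_j),\beta^j)\in\mathcal C$. By (16) and lower semicontinuity, at this point
$$\Gamma\le2\sqrt{C/j},\qquad\bar c(j)\le\mathcal N\le\bar c(2j).$$
Any accumulation point $(u_*,\beta_*)$ as $j\to\infty$ is therefore a KKT point of value $c_*$. Take $T_\epsilon=\bar t(\tau_j)$ for some $j$ with $\|\bar\theta(\tau_j)-u_*\|<\epsilon$. Then (20) gives the first alternative.

In both cases, the bounds involving $B_\epsilon$ follow from (19) and Lemma 9.

**Part (b): length and escape.** Let $c_0=c_*/4>0$ and $V=c-Y+\rho$. Fix $\tau_1$ with $\bar c(\tau_1)>2c_0$. For small $\delta$, at time $\tau_1$ we have $V\ge2c_0$ and $R\le M_1\rho$, with $M_1$ independent of $\delta$.

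We will choose $M>M_1$, and then $\rho_*\le\min(\rho_M,c_0/2,1)$ small in terms of $M$. Let $[\tau_1,\tau_2)$ be the maximal interval on which
$$R<M\rho,\qquad c>c_0,\qquad\rho<\rho_*. \tag{21}$$
Put $S=(\gamma^2+\nu^2+\rho)^{1/2}$ and $a_1=\frac12\min(a_0,Lc_0)$. For small $\rho_*$, (14) and (15) give
$$V'\ge a_1S^2,\qquad\|\theta'\|\le2S,\qquad|(\log\rho)'-Lc|\le3C_M\rho_*S\le S. \tag{22}$$
In particular $V\ge2c_0$ and $c\ge V-\rho\ge3c_0/2$. So the second condition in (21) does not fail at $\tau_2$.

Write $V-c=\rho-Y=s|s|$. Since $Y\le\nu^2$, we have $|s|\le S$. Since $V>0$, we have $s^2\le1+c_{\max}$. By (16), $\lambda(V)\le2\gamma+|s|\le3S$. Hence, for every subinterval $I$,
$$\int_IS\,d\tau\le\int_I\frac{V'}{a_1S}\,d\tau\le\frac3{a_1}\int_{V(I)}\frac{dc}{\lambda(c)}\le\Lambda:=\frac3{a_1}\int\frac{dc}{\lambda(c)} . \tag{23}$$
By Lemma 8, $\Lambda$ is finite. It does not depend on $M$.

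Require $3C_M\rho_*\Lambda\le\log2$. Then (22) and (23) give, for $\tau_1\le\hat\tau\le\tau<\tau_2$,
$$\tfrac12e^{Lc_0(\tau-\hat\tau)}\le\frac{\rho(\tau)}{\rho(\hat\tau)}\le2e^{Lc_{\max}(\tau-\hat\tau)}. \tag{24}$$
Integrating $R'\le\rho(3S+Lc_{\max})$ now yields
$$R\le(2M_1+6\Lambda+2c_{\max}/c_0)\,\rho.$$
Choose $M$ larger than this coefficient. Then the first condition in (21) does not fail either. By (24), $\tau_2$ is finite and $\rho(\tau_2)=\rho_*$. Moreover,
$$t_{\rm esc}=t(\tau_1)+\int_{\tau_1}^{\tau_2}\rho^{2-L}d\tau\le C\delta^{2-L}.$$
The length of $\theta$ after $\tau_1$ is at most $2\Lambda$. Before that time, its length and the ratio $R/\rho$ are bounded by (19) and the bounds on $[0,t_0]$.

We record one consequence for later use. By (22), $\int\gamma^2d\tau\le C$. So (14) and (24) give $Y\le C\delta+C\rho^2\le C\rho$. Since $V$ increases, and $c$ is non-decreasing up to $O(\delta)$ on $[0,\tau_1]$,
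$$c(\tau)\ge c(\hat\tau)-C\rho(\tau)\qquad(0\le\hat\tau\le\tau\le\tau_2). \tag{25}$$

**Part (b): phases.** Let $c_1<\dots<c_m$ be the positive KKT values. For small $\chi>0$, put
$$I_j=\{\tau\in[\tau_1,\tau_2]:|V(\tau)-c_j|\le\chi\}.$$
These are disjoint intervals, ordered by $j$, because $V$ increases. By (23), $\int_{I_j}S\le\omega(\chi)$, where $\omega$ does not depend on $\delta$ and $\omega(\chi)\to0$ as $\chi\to0$. The phases are those $I_j$ that have length at least one.

On a phase, $\theta$ moves by at most $2\omega(\chi)$. At some time within its first unit of $\tau$-time we have $S\le\omega(\chi)$, and hence
$$\Gamma(\theta,\beta)\le2\omega(\chi),\qquad|\mathcal N(\theta,\beta)-c_j|\le\chi+\omega(\chi)^2. \tag{26}$$
For small $\chi$, compactness and lower semicontinuity imply that every point of $\mathcal C$ satisfying (26) is within $\epsilon/2$ of a KKT point of value $c_j$. The same holds within each closed set $\mathcal C_l$. Fix such a $\chi$ with $2\omega(\chi)\le\epsilon/2$. This gives the first property of the phases.

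Outside $\bigcup_jI_j$, Lemma 8 gives $3S\ge\lambda(V)\ge\lambda_\chi$ for a constant $\lambda_\chi>0$. By (23), the complement of the phases in $[\tau_1,\tau_2]$ has measure at most $3\Lambda/\lambda_\chi+m$. The second property follows from (24), (19) and the bounds on $[0,t_0]$. ∎

### B.4 Proof of Theorem 2

**Part (a).** For small $\delta$, the initial point is 2-frozen. Consider the initial interval on which the parameters are $l$-frozen and $R\le\eta_0\delta^{1/L_l}$. For $l\le j<K$, integration by parts in (10) and Lemma 9(iii) give
$$\|b_j-b_j(0)\|\le CR(\delta+R^{L_{j+1}})=o(\delta).$$
Also,
$$\|W_j\sigma(h_i^{j-1})\|\le CR(\delta+R^{L_{j-1}})\le o(\delta)+C\eta_0^{L_l}\delta.$$
For small $\eta_0$, every pre-activation in these layers therefore keeps the sign of its initial bias and at least half its magnitude. By continuity, the interval can end only when $R$ reaches $\eta_0\delta^{1/L_l}$.

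The points used to construct $(u_*,\beta_*)$ have $R=O(\delta)$. They lie in the closed set $\mathcal C_2$, and so does $(u_*,\beta_*)$. If a phase starts with $\rho\le\eta_1\delta^{1/L_l}$, then (24) gives $R\le C\eta_1\delta^{1/L_l}$ during its first unit of $\tau$-time. For small $\eta_1$, the point in (26) thus lies in $\mathcal C_l$, and the KKT point can be chosen there.

**Part (b).** On each interval $0\le\tau\le T$, the parameters are 2-frozen for small $\delta$. Hence $\dot u\in\mathcal D_0(u)+\zeta_u$. By (17), (18) and (19),
$$\delta^{-1}\int\|\zeta\|\,dt\le C_T\,\delta\int_0^T(|\nu|+\rho)\,d\tau\longrightarrow0 .$$
Subtract from $u/\delta$ the integral of $\zeta_u/\delta$, and pass to the time $\delta^{L-2}t$. The resulting curves are uniformly Lipschitz. By homogeneity of $\mathcal D_0$, their derivatives belong to $\mathcal D_0$ evaluated at points at distance $o(1)$ from the curves. For an upper semicontinuous map with compact convex values, a uniform limit of such curves solves the inclusion (Aubin and Cellina, 1984, Section 1.4, Theorem 1). By Lemma 9(ii), the limit in (20) starts at $u_0$. It therefore solves (5), and $\bar c=\mathcal N_0(\bar\theta)$.

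If (5) has a unique solution, then $\bar\rho,\bar\theta,\bar c$ do not depend on the subsequence, so the whole family converges to them. The choices of $\eta$, $u_*$, $T_\epsilon$ and $\tau_1$ in Section B.3 then work for all small $\delta$.

**Part (c).** It suffices to prove $c_*>0$, since then $\inf\bar\rho>0$. If $c_*\le0$, then $\bar\rho$ is non-increasing and $\bar t(\infty)=\infty$. In that case (5) has a solution on $[0,\infty)$ with $\mathcal N_0\le0$ throughout. We show that, with the stated probability, no such solution exists. By homogeneity we may replace $w_0$ by a standard Gaussian vector. Constants in this part do not depend on $k$.

Put $\tilde x_i=(x_i,1)$ and
$$f(a)=\sum_iz_i\sigma(a^\top\tilde x_i). \tag{27}$$
The hyperplanes $\tilde x_i^\perp$ are distinct and $z\ne0$. So $f$ has a kink, and in particular it is not identically zero. Let $\varphi\in\mathbb R^k$ list the values of $f$ at the rows of $(W_1,b_1)$. Then
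$$\mathcal N_0=W_Lq,\qquad q=D_{L-1}W_{L-1}\cdots D_2W_2\varphi .$$

By standard Gaussian and binomial tail bounds, the following hold at initialization with probability at least $1-Ce^{-k/C}$.

- $\sqrt k/C\le\|\varphi\|\le C\sqrt k$.
- Each $W_l$, $2\le l<L$, has operator norm at most $3\sqrt k$.
- Each $D_l$ has at least $k/3$ entries equal to one.
- Each factor $D_lW_l$ multiplies the norm of the vector to its right in $q$ by at least $\sqrt k/2$. This uses the independence of $W_l$ from $D_l$ and from that vector.

On this event, the initial value $q_0$ satisfies $\|q_0\|\ge k^{(L-1)/2}/C$. Moreover, $q$ is $Ck^{(L-2)/2}$-Lipschitz on the ball of radius $\sqrt k$ about $u_0$. Hence $\|q\|\ge\|q_0\|/2$ on the ball of some radius $r\ge\sqrt k/C$, which can be chosen deterministically. Since $W_L$ is independent of $q_0$, we also have $\mathcal N_0(u_0)>-r\|q_0\|/2$, except with probability $e^{-r^2/8}$.

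Along any solution of (5), $\frac d{dt}\mathcal N_0=\|\dot{\bar u}\|^2$ and $\|\dot{\bar u}\|\ge\|q\|$. If the solution stays in the ball forever, $\mathcal N_0$ grows at least linearly. If it leaves the ball, $\mathcal N_0$ has increased by at least $r\|q_0\|/2$ by then. In both cases $\mathcal N_0$ becomes positive. ∎

### B.5 Proof of Theorem 3

Here $b_*=0$ and $z=y$. Write $\varpi=L^{-L/2}$.

**Choice of $\epsilon_0$ and $w_0$.** Suppose that $(u^\circ,\beta)$ is a KKT point of value $s\varpi$. The first sample is inactive in layer one. So the KKT condition for $(W_1,b_1)$ reads
$$\tfrac s5(3,4)=5\omega_2(1,1)-\omega_3(2,1)\qquad\text{for some }\omega_2,\omega_3\in[0,1].$$
This forces $\omega_2=s/5$, so $s\le5$. The KKT points in $\mathcal C$ with value at least $5.2\varpi$ form a compact set. Choose $\epsilon_0$ so small that their weights are at distance more than $2\epsilon_0$ from $u^\circ$. We also take it small enough for the local estimates below.

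Choose $w_0$ with positive hidden biases and with $\theta(0)$ close to $u^\circ$. Precisely, we require that $\|\theta(0)-u^\circ\|<\epsilon$, and that $\mathcal N_0(\theta(0))$ is positive and exceeds the maximum of $\mathcal N_0$ over the unit vectors at distance $\epsilon$ from $u^\circ$. These conditions define a non-empty open set. The direction of a solution of (5) then stays within $\epsilon$ of $u^\circ$, where $\mathcal N_0$ is smooth. Thus the solution is unique and $c_*>0$. Theorem 1(b) and its proof apply to all small $\delta$.

**The other layers.** Fix any constant $A$. Consider the initial interval $I$ on which $\|\theta-u^\circ\|<\epsilon_0$ and $\rho\le A\delta^{1/l}$. On $I$ we have $R\le C\rho$. For small $\delta$, Theorem 2(a) shows that the neurons in layers $l+1,\dots,L-1$ are positive on all samples.

The same holds in layers $2,\dots,l-1$. Indeed, Lemma 9(iii) gives $b_l=O(\delta)$ on $I$. As long as these neurons are positive, integration by parts in (10) gives $b_j=b_j(0)+o(\delta)$, successively for $j=l-1,\dots,2$. Since $W_j>0$, we get $h_i^j\ge b_j\ge b_j(0)/2$, so positivity persists.

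**Proof of claim 1.** As long as the neuron in layer $l$ is also positive on all samples, $c=\mathcal N_0(\theta)$ on $I$. By Lemma 9(ii) and (25), $c\ge\mathcal N_0(\theta(0))-o(1)$. Hence $\theta$ stays within $\epsilon$ of $u^\circ$. Theorem 2(a) now gives claim 1. This argument also shows that $\|\theta-u^\circ\|$ can reach $\epsilon_0$ at the end of $I$ only after this neuron has ceased to be one-signed.

**Proof of claim 2.** Suppose that $I$ ends with $\rho=A\delta^{1/l}$. We derive a contradiction for large $A$. Put $s_i=\sigma(h_i^1)/\|v\|$. On $I$,
$$s_1=0,\qquad s_2=1.4+O(\epsilon_0),\qquad s_3=2+O(\epsilon_0).$$
Let $P=\|v\|\,|W_2\cdots W_l|$, which is comparable to $\rho^l$. Let $\vartheta=h_1^l/P$ and $e=W_{l+1}\cdots W_L<0$. Then $h_i^l=P(\vartheta-s_i)$ and $h_1^l=b_l+o(\delta)$. For $\vartheta\ge0$,
$$c=\frac{|e|P}{\rho^L}\big(5\min(s_2,\vartheta)-\min(s_3,\vartheta)\big),\qquad\frac{|e|P}{\rho^L}=\varpi+O(\epsilon_0). \tag{28}$$

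Initially $\vartheta$ is large. While $\vartheta>1.5$, the first two samples are active in layer $l$. Since $e<0$ and $r_3=-1+o(1)$, for some $\omega\in[0,1]$ we have
$$\dot b_l=e(r_1+r_2+\omega r_3)=e\dot b_L-e(1-\omega)r_3\le e\dot b_L .$$
The size and total variation of $e$ are $O(R)$, and $b_L=O(\delta)$. Integration by parts gives $b_l\le b_l(0)+o(\delta)$. Therefore $\vartheta\le C\delta/\rho^l$ for small $\delta$, with $C$ independent of $A$.

It follows that $\vartheta$ reaches $1.5$ while $\rho\le C\delta^{1/l}$. At that time, (28) gives $c=5.5\varpi+O(\epsilon_0)>5.4\varpi$. By (25), $c\ge5.3\varpi$ on the rest of $I$.

By (23), the next $T$ units of $\tau$-time contain a time at which $\Gamma(\theta,\beta)\le2\Lambda/T$. By compactness, we can fix $T$ so that every point of $\mathcal C$ with this residual and value at least $5.3\varpi$ is within $\epsilon_0$ of a KKT point of value at least $5.2\varpi$. By (24), these $T$ units of time lie in $I$ if $A$ is large. Thus $\|\theta-u^\circ\|>\epsilon_0$ at some time in $I$, a contradiction. ∎

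## Appendix C. Proofs omitted from Section 5

### C.1 Proof of Theorem 4

**Frozen layers.** Consider a positive $l$-frozen KKT point, and put $\lambda_*=L\mathcal N>0$. For $l\le j<K$, the vector $e_i^j=e^j$ does not depend on $i$. The KKT condition reads
$$\lambda_*W_j=e^j\Big(\sum_iz_i\sigma(h_i^{j-1})\Big)^\top, \tag{29}$$
so $W_j$ has rank at most one. No weight matrix can vanish, since the output would then be constant and $\mathcal N$ would be zero. This proves the first claim.

**The first layer.** Consider the standard network with $l=2$. Let $a_j$ be the rows of $(W_1,b_1)$, and let $f$ be as in (27). By (29), the $j$th entry of $W_2^\top e^2$ equals $\|e^2\|^2f(a_j)/\lambda_*$. The KKT condition for $a_j$ is therefore
$$\lambda_*^2\,a_j=\|e^2\|^2f(a_j)\sum_iz_i\omega_{ij}\tilde x_i,\qquad\omega_{ij}\in\partial\sigma(a_j^\top\tilde x_i).$$
Take the inner product with $a_j$. For every non-zero row, the unit vector $a=a_j/\|a_j\|$ satisfies $|f(a)|=\lambda_*/\|e^2\|>0$ and
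$$\sum_iz_i\omega_i\tilde x_i=f(a)\,a\qquad\text{for some }\omega_i\in\partial\sigma(a^\top\tilde x_i). \tag{30}$$

Let $\pi(a)$ denote the first $d$ coordinates of $a$. Let $\mathcal E$ be the set of $X=(x_1,\dots,x_n)$ for which (30) has two unit solutions $a,\hat a$ such that $|f(a)|=|f(\hat a)|>0$ and $\pi(a),\pi(\hat a)$ are linearly independent. If $W_1$ has rank at least two, then $X\in\mathcal E$. The set $\mathcal E$ is semialgebraic, so it suffices to show that its interior is empty.

Suppose it is not. By definable selection, there is an open ball of inputs on which $a,\hat a$ and their coefficients $\omega_i,\hat\omega_i$ are $C^1$ functions of $X$. Shrink the ball so that each $a^\top\tilde x_i$ and $\hat a^\top\tilde x_i$ has constant sign, possibly zero, and so that $f(a)=\varsigma f(\hat a)$ for a fixed $\varsigma\in\{-1,1\}$.

On this ball, the differential of $\sigma(a^\top\tilde x_i)$ equals $\omega_i\,d(a^\top\tilde x_i)$. Indeed, either $\omega_i$ is the constant slope of $\sigma$, or both differentials vanish. By (30) and $a^\top da=0$,
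$$d\big(f(a)\big)=\sum_iz_i\omega_i\,\pi(a)^\top dx_i+f(a)\,a^\top da=\sum_iz_i\omega_i\,\pi(a)^\top dx_i .$$
The same formula holds for $\hat a$. Comparing the two gives $z_i\omega_i\pi(a)=\varsigma z_i\hat\omega_i\pi(\hat a)$ for every $i$. Linear independence forces $z_i\omega_i=0$ for every $i$. Then (30) gives $f(a)=0$, a contradiction. ∎
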